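# The optimal rate of long-step forward-backward methods in Hilbert spaces and the step-size barrier for weighted sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be m-accretive and $C$ be $\theta$-inversely strongly accretive in an infinite-dimensional real Hilbert space, and let $A+C$ have a zero in the unit ball. We consider all deterministic methods whose only access to the problem is the mapping $T=J_r^A(I-rC)$, with a fixed step $r=s\theta$, $s>2$. The least worst-case residual $\|x-Tx\|$ after $n$ evaluations is shown to be $(2\kappa(s)+o(1))/n$ as $n\to\infty$. The constant is explicit, and $\kappa(s)\sim e^{\pi^2\sqrt s/4}/(2\pi s)$ as $s\to\infty$. The lower bound comes from affine examples, and the matching upper bound holds for nonlinear mappings. For weighted sums of at least two forward-backward mappings with a common fixed point, as used by Wei, Duan, Agarwal, Chen and Zheng, the same formula holds when $2<s\le4$. When $s>4$, the worst-case residual for such sums stays bounded away from zero.

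**Keywords:** inversely strongly accretive mapping; forward-backward splitting; lower complexity bound; Halpern iteration; conformal mapping

## 1 Introduction and preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space. A possibly set-valued mapping $A$ in $H$ is m-accretive exactly when it is maximal monotone, and $J_r^A=(I+rA)^{-1}$ is its resolvent. A mapping $C:H\to H$ is $\theta$-inversely strongly accretive if
$$\langle Cx-Cy,x-y\rangle\ge\theta\|Cx-Cy\|^2,\qquad x,y\in H.$$
Standard facts about these classes are taken from [2]. For every $r>0$, the zeros of $A+C$ are the fixed points of $J_r^A(I-rC)$.

In 2017, Wei et al. [1] studied common zeros of infinitely many sums $A_i+C_i$ in uniformly convex and $p$-uniformly smooth spaces. Put $T_n=\sum_i\omega_iJ_{r_{n,i}}^{A_i}(I-r_{n,i}C_i)$. Without the errors and the retraction, their algorithm is
$$\begin{cases}v_n=(1-\nu_n)x_n+\nu_nT_n\big(\frac{x_n+v_n}2\big),\\[2pt] x_{n+1}=\delta_nf(x_n)+(1-\delta_n)(I-\zeta_nW)T_n\big(\frac{x_n+v_n}2\big),\end{cases}\tag{1.1}$$
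where $f$ is a contraction and $W$ is a superposition of perturbations. Following López et al. [3], they bound the steps so that each forward-backward mapping is non-expansive. In a Hilbert space, the range that guarantees this is $r\le2\theta$. We ask how far a fixed step can exceed this bound, and at what cost, if (1.1) may be replaced by any method built from the same weighted sum.

Replacing $(A,C)$ by $(rA,rC)$, we take $r=1$ and $\theta=1/s$, and call $(A,C)$ an *$s$-pair*. Let $\omega=(\omega_i)$ be a finite or infinite sequence of positive weights with sum 1. For $s\ge2$ we consider
$$T=\sum_i\omega_iJ_1^{A_i}(I-C_i),\tag{1.2}$$
where the $(A_i,C_i)$ are $s$-pairs and the sums $A_i+C_i$ have a common zero $q$. Each $C_i$ is $s$-Lipschitz, $T$ is $(s-1)$-Lipschitz, and $Tq=q$.

An *$n$-evaluation method* knows $s$ and $\omega$, evaluates $T$ at $n$ points, and returns a point $\hat x$. Each of these $n+1$ points is an arbitrary deterministic function of the preceding answers. Define
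$$e_n^\omega(s)=\inf_{\text{methods}}\ \sup\big\{\|\hat x-T\hat x\|:\ T\text{ as in (1.2)},\ \|q\|\le1\big\}.$$
For a single pair we write $e_n(s)$.

Lieder [4] and Kim [5] obtained the bound $2/(n+1)$ for the Halpern iteration of a non-expansive mapping, and Park and Ryu [6] proved it optimal. This settles $s=2$. For $s<4$, the mapping $I-\frac{4-s}2(I-T)$ is non-expansive by results of Giselsson and Moursi [7] and Bartz et al. [8]. Hence
$$e_n^\omega(s)\le\frac4{(4-s)(n+1)},\qquad 2\le s<4.\tag{1.3}$$
For one pair and $s>4$, the mapping $I-T$ is $s$-Lipschitz and $(s/4-1)$-cohypomonotone. The method of Alacaoglu et al. [9] requires the product of these constants to be less than 1, that is, $s<2+2\sqrt2$. We know of no published rate in this model for arbitrary $s$.

For $s>2$, put
$$h=\operatorname{arcosh}\frac s{s-2},\qquad\beta=\frac{\pi^2}{2h},\qquad\kappa(s)=\frac{h}{2\pi\sqrt{s-1}\,\sum_{j\ge1}\operatorname{sech}((2j-1)\beta)}.\tag{1.4}$$
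The function $\kappa$ is continuous. Since $\tanh(h/2)=(s-1)^{-1/2}$ and $\sinh(h/2)=(s-2)^{-1/2}$,
$$\frac2{\sqrt{s-1}}\le h\le\frac2{\sqrt{s-2}},\qquad\kappa(s)\sim\frac{e^{\pi^2\sqrt s/4}}{2\pi s}\quad(s\to\infty).\tag{1.5}$$

In Section 2 we prove, for $s>2$, that $ne_n^\omega(s)\to2\kappa(s)$ under the condition

**(H)** there is only one pair, or $s\le4$,

and that $\inf_ne_n^\omega(s)>0$ when (H) fails. Section 3 draws consequences for (1.1) and for convex minimization. The proofs rest on five lemmas.

**Lemma 1.1** (Bernstein; [10, Chapter 11]) *If $F$ is entire and $|F(\zeta)|\le e^{|\operatorname{Re}\zeta|/2}$ for all $\zeta$, then $|F'(0)|\le1/2$.*

For $s>2$, consider the region bounded by a limaçon
$$L_s=\{v\in\mathbb C:\ |v|^2\le\tfrac s2|v|-(\tfrac s2-1)\operatorname{Re}v\}$$
and the interior of an ellipse
$$E_s=\{v\in\mathbb C:\ \tfrac s2|v|-(\tfrac s2-1)\operatorname{Re}v<1\}.$$
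A nonzero $v$ lies outside $L_s$ exactly when $1/v\in E_s$. With $c_0=\frac{s-2}{2(s-1)}$, the ellipse has foci $0$ and $2c_0$ and vertices $-1/(s-1)$ and $1$. The set $E_s$ is the image of the strip $|\operatorname{Im}\zeta|<h$ under $c_0(1-\cos\zeta)$.

Let $u(z)=\sum_{j\ge1}u_jz^j$ map the unit disc conformally onto $E_s$, with $u_1>0$. Positivity of its coefficients is due to Kanas and Sugawa [11]. We need some further properties.

**Lemma 1.2**

(a) *We have $u(1)=1$, $u'(1)=\kappa(s)$, and*
$$u^{-1}\big(c_0(1-\cos\zeta)\big)=B(\zeta):=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(\zeta-2\pi j)}{4h},\qquad|\operatorname{Im}\zeta|\le h.$$

(b) *For some $R>1$, $u$ extends univalently to $\mathbb C\setminus[R,\infty)$. There $u=zk^2$, with $k$ holomorphic and zero-free and $k(1)=1$. The Taylor coefficients $k_j$ form a nonnegative, nonincreasing, convex sequence, and*
$$1/k=d_0-\sum_{j\ge1}d_jz^j,\qquad d_1\ge d_2\ge\dots\ge0.$$
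*In particular, $u_j\ge0$.*

(c) *On $|z|=1$ we have $\frac1{s-1}\le|u|=|k|^2\le1$ and*
$$\tfrac s4|zk-\bar k|^2=1-\operatorname{Re}u.\tag{1.6}$$

*Proof* (a) The product is holomorphic for $|\operatorname{Im}\zeta|<2h$, even and $2\pi$-periodic. It is therefore a holomorphic function of $c_0(1-\cos\zeta)$ near $\overline{E_s}$. This function is unimodular on $\partial E_s$. Its only zero is at 0 and is simple, with positive derivative. So it is $u^{-1}$, and $u(1)=1$ by symmetry.

The vertex 1 corresponds to $\zeta=\pi+\mathrm ih$. At that point,
$$\frac{B'}B=-\frac{2\pi\mathrm i}h\sum_{j\ge1}\operatorname{sech}((2j-1)\beta),\qquad c_0\sin\zeta=-\frac{\mathrm i}{\sqrt{s-1}}.$$
The quotient of these numbers is $1/u'(1)$, which gives $u'(1)=\kappa(s)$.

(b) Write $u=c_0(1-\cos Z)$, where $Z$ maps the upper half-disc conformally onto the rectangle $(0,\pi)\times(0,h)$ and sends the semicircle to the top side. By Schwarz reflection, $Z$ extends to a conformal map of the upper half-plane onto $(0,\pi)\times(0,2h)$.

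Put $R=1/u^{-1}(2c_0)$. The interval $[R,\infty]$ corresponds to the new top side, and $1-\cos Z$ is real on the other three sides. A second reflection extends $u$ univalently to the slit plane. The extension has continuous nonzero boundary values on each side of the slit and a finite nonzero limit at infinity.

Let $k$ be the square root of $u(z)/z$ with $k(0)>0$. It is positive on $(-\infty,R)$, so $k(1)=1$, and $|k(z)|\asymp|z|^{-1/2}$ at infinity. In the upper half-plane $k=\sqrt{2c_0}\sin(Z/2)/\sqrt z$, so $\operatorname{Im}k(t+\mathrm i0)\ge0$ for $t\ge R$. Moving the contour in Cauchy's formula onto the slit gives
$$k_j=\frac1\pi\int_R^\infty\frac{\operatorname{Im}k(t+\mathrm i0)}{t^{j+1}}\,dt\quad(j\ge0),\qquad d_j=\frac1\pi\int_R^\infty\frac{\operatorname{Im}k(t+\mathrm i0)}{|k(t+\mathrm i0)|^2\,t^{j+1}}\,dt\quad(j\ge1).$$
The claims follow because $t^{-j-1}$ is positive, decreasing and convex in $j$.

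(c) The bounds hold on $\partial E_s$. Also $|zk-\bar k|^2=2(|u|-\operatorname{Re}u)$, so (1.6) is the equation of $\partial E_s$. □

We identify $y\in H^{n+1}$ with $\sum_{t=0}^ny_tz^t$ modulo $z^{n+1}$. A real power series $l$ then acts on $H^{n+1}$ by multiplication, and $l^*$ denotes its adjoint. For a scalar sequence $\tau$, put $\tau\circ y=(\tau_ty_t)_t$.

Call $(l,\tau)$ *admissible* if

- $l=l_0-\sum_{j\ge1}l_jz^j$, with $l_1\ge l_2\ge\dots\ge0$ and $\sum_{j\ge1}l_j\le l_0$;
- all $\tau_t$ are positive, and the coefficients of $l(z)\sum_t\tau_tz^t$ are nonnegative and nonincreasing.

The next lemma is a weighted form of the multiplier inequalities of Willems and Brockett [12] and Zames and Falb [13].

**Lemma 1.3** *Let $(l,\tau)$ be admissible. If $y,y'\in H^{n+1}$ satisfy $\langle y_i,y_i'\rangle\ge0$ and $\langle y_i-y_j,y_i'-y_j'\rangle\ge0$ for all $i,j$, then $\langle l(\tau\circ y),l(\tau\circ y')\rangle\ge0$.*

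*Proof* Let $M$ be the matrix of $l^*l$. For $i<j$,
$$M_{ij}=-l_0l_{j-i}+\sum_{m=1}^{n-j}l_ml_{m+j-i}\le0.$$
With $\lambda=l\tau$, we also have $(M\tau)_i=l_0\lambda_i-\sum_{m=1}^{n-i}l_m\lambda_{i+m}\ge0$. The inner product in question equals
$$\sum_i\tau_i(M\tau)_i\langle y_i,y_i'\rangle-\sum_{i<j}M_{ij}\tau_i\tau_j\langle y_i-y_j,y_i'-y_j'\rangle\ge0.\qquad\square$$

**Lemma 1.4** *Let $T$ be as in (1.2) and assume (H). Let $k$ be a real power series with $\sum|k_j|\le1$, and let $(l,\tau)$ and $(kl,\tau)$ be admissible. For arbitrary $x_*,x_0,\dots,x_n\in H$, put*
$$X_t=\tau_t(x_t-x_*),\qquad Y_t=\tau_t(Tx_t-Tx_*),\qquad\Gamma_t=\tau_t\sum_i\omega_i(C_ix_t-C_ix_*),$$
*and $\xi=lX$, $w=klY$, $\gamma=l\Gamma$. Then*
$$\langle w,k\xi-w\rangle+\langle\gamma,\xi-k^*w\rangle-\tfrac1s\|\gamma\|^2\ge0.\tag{1.7}$$

*Proof* For one pair, $x-Cx-Tx\in A(Tx)$. Monotonicity of $A$ and Lemma 1.3 for $(kl,\tau)$ give $\langle w,k\xi-k\gamma-w\rangle\ge0$. The defining inequality of $C$ and Lemma 1.3 for $(l,\tau)$ give $\langle\gamma,\xi-\gamma/s\rangle\ge0$. The sum of these is (1.7).

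If $s\le4$, the quadratic form $\|w\|^2+\langle w,k\gamma\rangle+\|\gamma\|^2/s$ is nonnegative. The left side of (1.7) is then concave in $(w,\gamma)$, and Jensen's inequality extends (1.7) to weighted sums. □

Take $n=0$ and $k=l=\tau_0=1$. For $g=(x-Tx)-(x_*-Tx_*)$ and $\gamma=\sum_i\omega_i(C_ix-C_ix_*)$, we obtain under (H)
$$\langle Tx-Tx_*,g\rangle\ge\tfrac1s\|\gamma\|^2-\langle\gamma,g\rangle\ge-\tfrac s4\|g\|^2.\tag{1.8}$$

The last lemma adapts Nemirovsky's reduction to polynomials [14]; see also [15]. For an infinite compact set $S\subset\mathbb C$, let $\varepsilon_m(S)$ be the minimum of $\max_S|P|$ over real polynomials with $\deg P\le m$, $P(1)=0$ and $P'(1)=1$.

**Lemma 1.5** *Suppose every point of $S$ has the form $\sum_i\omega_iv_i$ with $v_i\in L_s$. For every $n$-evaluation method there is a mapping (1.2), with $\|q\|=1$ and all $A_i,C_i:H\to H$ continuous and affine, such that $\|\hat x-T\hat x\|\ge\varepsilon_{n+1}(S)$.*

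*Proof* For $v\in L_s\setminus\{0\}$, put
$$c=\frac s2\Big(1-\frac v{|v|}\Big),\qquad a=\frac{1-c}v-1.\tag{1.9}$$
Then $\operatorname{Re}c=|c|^2/s$, and the inequality defining $L_s$ says that $\operatorname{Re}a\ge0$. For $v=0$, take $a=0$ and $c=1$. In either case, multiplication by $a$ and $c$ gives an $s$-pair on $\mathbb C=\mathbb R^2$ whose forward-backward mapping is multiplication by $v$.

Let $P_*$ attain $\varepsilon=\varepsilon_{n+1}(S)$. On the space of differences of competing polynomials, consider the functionals $Q\mapsto\operatorname{Re}(\overline{P_*(v)}Q(v))$, where $v\in S$ and $|P_*(v)|=\varepsilon$. Their convex hull contains 0, since separation would otherwise give a direction decreasing $\max_S|P_*|$. Hence there are $v^1,\dots,v^m\in S$ and convex weights $\lambda_j$ such that
$$\sum_j\lambda_j|P(v^j)|^2\ge\varepsilon^2$$
for every competing $P$.

On the real space $V=\mathbb C^m$, put $M=\operatorname{diag}(v^j)$ and $q_0=(\sqrt{\lambda_j})_j$. Let $\iota:V\to H$ be a linear isometry. Translate the diagonal pairs obtained from (1.9) by $q_0$, transfer them to $\iota V$, and extend them by zero in the orthogonal directions. This gives a mapping (1.2) with $q=\iota q_0$ and
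$$x-Tx=\iota(I-M)(\iota^*x-q_0).$$

Let $V_t=\operatorname{span}_{\mathbb R}\{M^j(I-M)q_0:0\le j<t\}$. We construct $\iota$ while the method runs. When the method presents its $t$-th point $x_t$, the isometry has been fixed on $V_{t-1}$. Extend it to $V_t$, or to all of $V$ if $t=n+1$, making the new directions orthogonal to $x_1,\dots,x_t$.

For the final isometry, $\iota^*x_t\in V_{t-1}$, and $Tx_t$ depends only on $\iota|_{V_t}$. Thus the answers given along the way are consistent. As $\iota^*\hat x\in V_n$, we have $\hat x-T\hat x=\iota P(M)q_0$ for a competing $P$. This vector has norm at least $\varepsilon$. □

## 2 Lower bounds and optimal convergence theorems

**Theorem 2.1** *Let $s>2$ and let $\omega$ be any sequence of weights.*

(a) $\liminf_{n\to\infty}ne_n^\omega(s)\ge2\kappa(s)$.

(b) *If $s\ge4$, $0<\varepsilon\le1/24$ and $e_n^\omega(s)\le\varepsilon$, then*
$$n+1\ge\frac1{65s\varepsilon}\exp\Big(\frac{\pi^2}4\big(1-\sqrt{6\varepsilon}\big)\sqrt{s-2}\Big).$$

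(c) *If $s>4$ and there are at least two weights, then $\inf_ne_n^\omega(s)>0$.*

*All three statements remain true if only continuous affine mappings $A_i,C_i:H\to H$ are allowed.*

*Proof* The argument has four steps.

Step 1. A growth estimate.

Put $m=n+1$ and $\varepsilon_m=\varepsilon_m(L_s)$, and let $P_m$ be extremal. Lemma 1.5, with all $v_i$ equal, gives $e_n^\omega(s)\ge\varepsilon_m$. The maximum principle, applied to $z^mP_m(1/u(z))$, gives the Bernstein–Walsh estimate
$$|P_m(1/u(z))|\le\varepsilon_m|z|^{-m},\qquad0<|z|\le1.\tag{2.1}$$
For $1\le|z|<R$, univalence implies $u(z)\notin E_s$. Hence $|P_m(1/u(z))|\le\varepsilon_m$ there.

Step 2. Proof of (a).

By Step 1, the functions
$$F_m(\zeta)=\varepsilon_m^{-1}e^{\zeta/2}P_m\big(1/u(e^{\zeta/m})\big),\qquad\operatorname{Re}\zeta<m\log R,$$
satisfy $|F_m(\zeta)|\le e^{|\operatorname{Re}\zeta|/2}$. Moreover, $F_m'(0)=-\kappa(s)/(m\varepsilon_m)$. Montel's theorem and Lemma 1.1 give $\limsup|F_m'(0)|\le1/2$, which proves (a).

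Step 3. Proof of (b).

Suppose $|v-1|=3\varepsilon$ and $v\notin L_s$. Write $1/v=c_0(1-\cos\zeta)$, where $\zeta=\pi+\alpha+\mathrm i\eta$, $|\alpha|\le\pi$ and $|\eta|<h$. Since $c_0\ge1/3$ and $|1-1/v|\le4\varepsilon$,
$$(\cosh h-\cosh\eta)+(1-\cos\alpha)\cosh\eta=\frac{1-\operatorname{Re}(1/v)}{c_0}\le12\varepsilon.$$
The two terms on the left are at least $(h^2-\eta^2)/2$ and $2\alpha^2/\pi^2$. Using (1.5), we get
$$|\alpha|\le\pi\sqrt{6\varepsilon},\qquad\cos\frac{\pi\eta}{2h}\le1-\frac{\eta^2}{h^2}\le6s\varepsilon.$$
The product in Lemma 1.2(a) satisfies
$$-\log|B(\zeta)|=2\sum_{j\in\mathbb Z,\ j\text{ odd}}\operatorname{artanh}\frac{\cos(\pi\eta/(2h))}{\cosh(\beta(j+\alpha/\pi))}.$$
Here $\beta\ge\frac{\pi^2}4\sqrt{s-2}>3.4$ and $|\alpha|\le\pi/2$, so every denominator exceeds 2. Since $\operatorname{artanh}t\le4t/3$ on $[0,1/2]$,
$$-\log|B(\zeta)|\le\frac{64s\varepsilon\,e^{-\beta(1-\sqrt{6\varepsilon})}}{1-e^{-2\beta}}\le G:=65s\varepsilon\,e^{-\beta(1-\sqrt{6\varepsilon})}.$$
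By (2.1), $|P_m|\le\varepsilon e^{mG}$ on the whole circle $|v-1|=3\varepsilon$. Cauchy's estimate gives $1=|P_m'(1)|\le e^{mG}/3$. Thus $m\ge1/G$, which proves (b).

Step 4. Proof of (c).

On the line $\operatorname{Re}v=1$, the inequality defining $L_s$ reads
$$(|v|-1)(|v|+1-s/2)\le0.$$
As $s>4$, it is strict at $1+\mathrm it$ for small real $t\ne0$. Therefore
$$1=\omega_1\big(1+\mathrm i(1-\omega_1)t\big)+(1-\omega_1)\big(1-\mathrm i\omega_1t\big)\tag{2.2}$$
is an interior point of $S=\omega_1L_s+(1-\omega_1)L_s$. If $S$ contains the disc $|v-1|\le\delta$, Cauchy's estimate gives $\varepsilon_m(S)\ge\delta$ for every $m$. Lemma 1.5 now proves (c). □

The upper bounds use a mean value iteration in the sense of Mann, with a Halpern anchor. Its weights come from the conformal map that gave the lower bound.

**Theorem 2.2** *Let $2\le s<\sigma$, let $T$ be as in (1.2), and assume (H). Take $u$ and $k$ from Lemma 1.2 for the parameter $\sigma$, and define $\tau_n$ by*
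$$\sum_{n\ge0}\tau_nz^n=\frac1{(1-z)^2k(z)}.$$
*Given $x_0\in H$, let*
$$x_n=x_0+\frac1{\tau_n}\sum_{j=1}^nu_j\tau_{n-j}(Tx_{n-j}-x_0),\qquad n\ge1.\tag{2.3}$$
*Then, for every common zero $q$ and every $n\ge0$,*
$$\|x_n-Tx_n\|\le\frac{7\sigma^{5/2}}{\sigma-s}\cdot\frac{\kappa(\sigma)\,\|x_0-q\|}{n+1}.$$

*Proof* Translate so that $x_0=0$, and write $\kappa=\kappa(\sigma)=\sum_jju_j$. The argument has three steps.

Step 1. An energy inequality.

With $\tau_{-1}=0$, we have $\tau_t-\tau_{t-1}=1+\sum_{j>t}d_j$. Thus $\tau_t\ge t+1$, and $(1-z,\tau)$ is admissible. The pair $((1-z)k,\tau)$ is admissible too, because $(k_j)$ is convex and decreases to 0, and all coefficients of $(1-z)k\tau$ equal 1. Put
$$\mu=\frac{1-u}{1-z},\qquad b=\frac\mu k=\frac{1/k-zk}{1-z},\qquad\rho_t=\sum_{j\ge t}k_j.$$
Then $\mu_t=\sum_{j>t}u_j\in[0,1]$ and $b_t=\rho_t+\sum_{j>t}d_j\ge0$. Both sequences have sum $\kappa$. By Parseval's identity and Lemma 1.2(c), $\sum_tb_t^2\le(\sigma-1)\kappa$.

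Apply Lemma 1.4 with $l=1-z$ and $x_*=q$. The entries $w_t$ and $\gamma_t$ do not depend on the horizon $n\ge t$. The recursion says $X=uY-(1-u)\tau q$. Therefore
$$\xi=zkw-bq,\qquad k\xi=uw-\mu q.$$
Since $X-Y=(\xi-w/k)/(1-z)$, we also have
$$\tau_n(x_n-Tx_n)=-\sum_{j=0}^nb_j(w_{n-j}+q).\tag{2.4}$$

For the fixed horizon $n$, extend $w$ by zero outside $\{0,\dots,n\}$ and put
$$\psi_t=\sum_{j\ge0}k_j(w_{t-1-j}-w_{t+j}),\qquad t\in\mathbb Z.$$
For $0\le t\le n$, we have $(\xi-k^*w)_t=\psi_t-b_tq$. The sequence $\psi$ is obtained from $w$ by the Fourier multiplier $zk-\bar k$. Hence (1.6) gives
$$\mathcal E_n:=\langle w,w-uw\rangle=\frac12\sum_{j\ge1}u_j\sum_{t\in\mathbb Z}\|w_t-w_{t-j}\|^2=\frac\sigma4\sum_{t\in\mathbb Z}\|\psi_t\|^2.$$
Inequality (1.7) becomes
$$\mathcal E_n+\frac1s\|\gamma\|^2\le-\sum_{t=0}^n\mu_t\langle w_t,q\rangle+\sum_{t=0}^n\langle\gamma_t,\psi_t-b_tq\rangle.\tag{2.5}$$

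Step 2. The energy is bounded.

Since $w_{t-j}=0$ for $t<j$, the Cauchy–Schwarz inequality gives
$$\sum_{t\ge0}\mu_t\|w_t\|=\sum_{j\ge1}u_j\sum_{t=0}^{j-1}\|w_t-w_{t-j}\|\le\sqrt{2\kappa\mathcal E_n}.\tag{2.6}$$
Let $D\ge0$ be defined by $D^2=\mathcal E_n+\|\gamma\|^2/s$. Then $\|\gamma\|\|\psi\|\le\sqrt{s/\sigma}\,D^2$, so (2.5) and (2.6) imply
$$\big(1-\sqrt{s/\sigma}\big)D^2\le\sqrt{\kappa\,(2+s(\sigma-1))}\;D\|q\|\le\sigma\sqrt\kappa\,D\|q\|.$$
It follows that
$$\Big(\mathcal E_n+\frac1s\|\gamma\|^2\Big)^{1/2}\le\frac{2\sigma^2}{\sigma-s}\sqrt\kappa\,\|q\|.\tag{2.7}$$

Step 3. The residual estimate.

Reversing time in (2.6), with horizon $m$, gives $\|(\mu w)_m\|\le\sqrt{2\kappa\mathcal E_m}$ for every $m$. The absolute values of the coefficients of $1/k$ sum to $2d_0-1$, and $d_0\le\sqrt{\sigma-1}$ by the maximum principle. As $bw=(\mu w)/k$, relations (2.4) and (2.7) yield
$$\tau_n\|x_n-Tx_n\|\le\Big(\frac{4\sqrt2\,\sigma^{5/2}}{\sigma-s}+1\Big)\kappa\|q\|.$$
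Together with $\tau_n\ge n+1$, this proves the theorem. □

A short preliminary phase, followed by selection of the best iterate, makes the constant asymptotically exact.

**Theorem 2.3** *If $s>2$ and (H) holds, then*
$$\lim_{n\to\infty}ne_n^\omega(s)=2\kappa(s).$$

*Proof* Fix $\sigma>s$ and keep the notation of Theorem 2.2, including $\kappa=\kappa(\sigma)$. By Theorem 2.1(a) and the continuity of (1.4), it suffices to construct $N$-evaluation methods with worst-case residual at most $(2\kappa+o(1))/N$.

For each $N$, take an arbitrary mapping (1.2) with $\|q\|\le1$. All limits below are as $N\to\infty$, and implied constants depend only on $s$ and $\sigma$. There are three steps.

Step 1. With $m=\lfloor\sqrt N\rfloor$ evaluations, one can find $x_0$ such that
$$\|x_0-Tx_0\|=o(1),\qquad\|x_0-q\|\le1+o(1).\tag{2.8}$$

Put $\delta=m^{-1/4}$. We may assume $\delta\le2/\sigma$. There is a point $x_*$ with $x_*=(1-\delta)Tx_*$. For one pair, take $x_*=(1-\delta)y_*$, where $y_*$ is the zero of the maximal and strongly monotone mapping $y\mapsto Ay+C((1-\delta)y)+\delta y$. For $s\le4$, the continuous mapping $I-T$ is monotone by (1.8), so $\delta I+(1-\delta)(I-T)$ is onto.

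Write $y_*=Tx_*$. Applying (1.8) to the points $x_*$ and $q$ gives $(1-s\delta/4)\|y_*\|^2\le\langle q,y_*\rangle$. Hence $\|y_*-q\|\le\|q\|$, and so
$$\|x_*-q\|\le1,\qquad\|x_*-Tx_*\|\le2\delta.$$

To approximate $x_*$, compute
$$x_t'=(1-\delta)\sum_{j=1}^tu_jTx_{t-j}',\qquad0\le t<m.$$
Apply Lemma 1.4 to these points, with $l=1/k$ and the constant sequence 1 in place of $\tau$. Both required pairs are admissible by Lemma 1.2(b). In this application,
$$w_t=Tx_t'-y_*,\qquad\xi=(1-\delta)zkw-bx_*.$$
Extend $w$ by zero, and let $\psi'$ be its image under the multiplier $(1-\delta)zk-\bar k$. Maximizing (1.7) over $\gamma$ gives
$$\|w\|^2-(1-\delta)\langle w,uw\rangle+\langle w,\mu x_*\rangle\le\frac\sigma4\big(\|\psi'\|+\|b\|_{\ell^2}\|x_*\|\big)^2.$$
By (1.6), on the unit circle,
$$1-(1-\delta)\operatorname{Re}u-\frac\sigma4|(1-\delta)zk-\bar k|^2=\delta-\frac\sigma4\delta^2|u|\ge\frac\delta2.$$
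Since $\|\psi'\|\le2\|w\|$ and $\|x_*\|\le2$, Parseval's identity gives $\delta\|w\|^2=O(\|w\|+1)$. Thus $\|w\|=O(1/\delta)$. The point
$$x_0=\frac{1-\delta}m\sum_{t<m}Tx_t'$$
satisfies $\|x_0-x_*\|=O(\delta^{-1}m^{-1/2})=o(1)$. This proves (2.8).

Step 2. Choice of an index.

Run (2.3) from $x_0$ and evaluate $Tx_0,\dots,Tx_{N'}$, where $N'=N-m-1$. Return the iterate with the smallest residual. Translate so that $x_0=0$; then $\|q\|\le1+o(1)$. From now on, $w$ and $\gamma$ are those in the proof of Theorem 2.2.

Since $\frac12u_1\|w_t\|^2\le\mathcal E_t$, estimate (2.7) bounds all $w_t$ and $\gamma_t$ uniformly. It also gives
$$\sum_{t=1}^{N'}\big(\|w_t-w_{t-1}\|^2+\|\gamma_t\|^2\big)=O(1).$$
Let $\ell=\lfloor N^{1/3}\rfloor$, and divide the last $\ell^2$ indices into $\ell$ consecutive blocks of length $\ell$. One block contributes $O(1/\ell)$ to this sum. Let $n$ be its last index. Then $n/N\to1$ and, for each fixed $j\ge0$,
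$$w_{n-j}-w_n\to0,\qquad\gamma_{n-j}\to0.\tag{2.9}$$

For each fixed $j\ge0$, induction in (2.3), using (2.8) and the Lipschitz bound for $T$, gives $x_j\to0$ and $Tx_j\to0$. Then (1.8), applied to $x_j$ and $q$, gives $\sum_i\omega_i(C_ix_j-C_iq)\to0$. All coefficients of $(1-z)k\tau$ equal 1, so
$$w_j+q\to0,\qquad\gamma_j\to0.\tag{2.10}$$

Step 3. Comparison of the two ends.

In (2.5), with horizon $n$, replace $1/s$ by the smaller number $1/\sigma$ and complete the square:
$$\frac\sigma4\sum_{t\notin[0,n]}\|\psi_t\|^2+\frac\sigma4\sum_{t=0}^n\Big\|\psi_t-\frac2\sigma\gamma_t\Big\|^2\le-\sum_{t=0}^n\langle\mu_tw_t+b_t\gamma_t,q\rangle.\tag{2.11}$$
The sequences $k,\mu,b$ are summable, and $w,\gamma$ are uniformly bounded. By (2.9), (2.10) and dominated convergence, the right side is $\kappa\|q\|^2+o(1)$. For the same reason, for each fixed $t\in\mathbb Z$,
$$\psi_t=\rho_{|t|}q+o(1),\qquad\psi_{n+1+t}=\rho_{|t|}w_n+o(1).$$
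Fix $J$, and keep on the left of (2.11) only the indices within distance $J$ of $0$ or $n+1$. This gives
$$\Big(\frac\sigma4\sum_{|t|\le J}\rho_{|t|}^2\Big)\big(\|q\|^2+\|w_n\|^2\big)\le\kappa\|q\|^2+o(1).\tag{2.12}$$

The numbers $\rho_{|t|}$ are the Fourier coefficients of $(\bar k-zk)/(1-z)$. Integrating with respect to normalized arc length and using (1.6), we find
$$\frac\sigma4\sum_{t\in\mathbb Z}\rho_{|t|}^2=\int\frac{1-\operatorname{Re}u}{|1-z|^2}=\frac12\sum_ju_j\int\Big|\frac{1-z^j}{1-z}\Big|^2=\frac\kappa2.$$
Letting $N\to\infty$ and then $J\to\infty$ in (2.12), we obtain $\limsup\|w_n\|\le1$. Finally, (2.4) and (2.9) give
$$\tau_n\|x_n-Tx_n\|=\kappa\|w_n+q\|+o(1)\le2\kappa+o(1).$$
Since $\tau_n\ge n+1$ and $n/N\to1$, the returned point has the required residual. The mappings were chosen arbitrarily for each $N$, so the estimate is uniform. □

**Corollary 2.4** *For one pair, $s\ge4$ and $0<\varepsilon\le1/24$, let $N(s,\varepsilon)$ be the least $n$ with $e_n(s)\le\varepsilon$. There is an absolute constant $K$ such that*
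$$\frac1{65s\varepsilon}\,e^{\frac{\pi^2}4(1-\sqrt{6\varepsilon})\sqrt{s-2}}-1\le N(s,\varepsilon)\le\frac{Ks}\varepsilon\,e^{\frac{\pi^2}4\sqrt s}.$$

*Proof* The lower bound is Theorem 2.1(b). For the upper bound, take $\sigma=s+\sqrt s$ in Theorem 2.2, and use (1.5) and $\sqrt\sigma\le\sqrt s+\frac12$. □

**Remark 2.5** Formula (1.4) gives $2\kappa(3)\approx3.26$, whereas the constant in (1.3) is 4. At $s=4$, where (1.3) blows up, the optimal constant is $2\kappa(4)\approx5.13$. For one pair and $s=100$, it is about $1.4\times10^8$.

**Remark 2.6** The methods relate to earlier work as follows.

(i) Huang et al. [16] described compositions of averaged mappings by planar regions. The set $L_s$ is the corresponding region when the forward step is no longer averaged.

(ii) Building iterations from conformal maps is classical for linear systems [17], and Lessard et al. [18] used multiplier inequalities to analyse optimization methods. The new point in Theorems 2.2 and 2.3 is that the factorization $u=zk^2$ supplies admissible multipliers for $A$ and $C$ separately. This is why nonlinear problems have the same asymptotic constant as affine ones.

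(iii) For $u(z)=z$, (2.3) is the Halpern iteration of [4, 5].

**Remark 2.7** Hilbert spaces belong to the class considered in [1], so Theorem 2.1 limits any extension to that whole class. The upper bounds are proved only in Hilbert spaces, and they concern residuals rather than strong convergence of the iterates. The lower bounds do not cover randomized methods, methods that change the step, or methods that evaluate the resolvents and the $C_i$ separately.

## 3 Applications

### 3.1 The forward-backward midpoint method

Use fixed steps $r_{n,i}=s\theta_i$ in (1.1), with $s>2$ and with $f$, $W$ and $x_1$ independent of the pairs. Suppose the implicit equation is solved approximately by a deterministic procedure that makes finitely many evaluations of $T$. The result is a method in the sense of Section 1.

Theorem 2.1 therefore applies to every choice of midpoint, viscosity and perturbation parameters. After $n$ evaluations, the worst-case residual is at least $(2\kappa(s)-o(1))/n$. If $s>4$ and there are at least two pairs, it is bounded below by a positive constant depending only on $s$ and $\omega$. The example in Section 3.2 shows that solving the implicit equation exactly does not remove the barrier at $s=4$.

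### 3.2 Convex minimization problems

Let $A_i=\partial\varphi_i$ and $C_i=\nabla g_i$, where $\varphi_i$ is convex and continuous, and $g_i$ is convex with an $s$-Lipschitz gradient. These are $s$-pairs by the Baillon–Haddad theorem. The common zeros are the common minimizers of the functions $\varphi_i+g_i$, as in [1, Section 3.2].

**Theorem 3.1** *Let $s\ge2$, and let $\omega$ have at least two entries.*

(a) *If $s\le4$ and a common minimizer exists, then every fixed point of $T$ is a common minimizer.*

(b) *If $s>4$, there are such functions on $\mathbb R^2$, with a common minimizer, for which $T$ has a fixed point that minimizes none of the $\varphi_i+g_i$.*

*Proof* (a) Let $Tx=x$ and let $q$ be a common minimizer. Put $y_i=x-J_1^{A_i}(x-C_ix)$ and $\gamma_i=C_ix-C_iq$. Applying (1.8) to each pair gives
$$\langle x-q,y_i\rangle\ge\|y_i-\gamma_i/2\|^2.$$
Since $\sum_i\omega_iy_i=0$, both sides vanish for every $i$. Thus $\gamma_i=2y_i$ is orthogonal to $x-q$. The defining inequality of $C_i$ forces $\gamma_i=0$, and so $y_i=0$.

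(b) Identify $\mathbb R^2$ with $\mathbb C$. For small $t>0$, let $v_1=1+\mathrm i(1-\omega_1)t$ and $v_i=1-\mathrm i\omega_1t$ for $i\ge2$. Take $a_i,c_i$ from (1.9). By Step 4 of the proof of Theorem 2.1, $\operatorname{Re}a_i>0$. Also $c_i\ne0$, since $v_i$ is not real. Define
$$\varphi_i(x)=|\langle a_iv_i,x\rangle|,\qquad g_i(x)=\frac s{2|c_i|^2}\langle c_i,x\rangle^2.$$
Every $\varphi_i+g_i$ attains its minimum 0 at the origin and is positive at the point 1. Moreover, $\nabla g_i(1)=c_i$ and $\partial\varphi_i(v_i)=\{a_iv_i\}$. The $i$-th forward-backward mapping therefore sends 1 to $v_i$, and $T(1)=1$ by (2.2). □

In this example, with $f\equiv1$ and $\zeta_n=0$, the constant sequence $x_n=1$ solves (1.1) exactly for all $\nu_n$ and $\delta_n$.

**Remark 3.2** The exponential cost in Corollary 2.4 does not occur for a single minimization problem. The usual descent estimate shows that the step $x\mapsto x+(Tx-x)/s$ lowers $\varphi+g$ by at least $\|x-Tx\|^2/(2s)$. If $\|q\|\le1$, then $\|T0-q\|\le s$, and $(I-C)0-(I-C)T0$ is a subgradient of $\varphi+g$ at $T0$ of norm at most $s^2$. The objective gap at $T0$ is thus at most $s^3$, and $O(s^4\varepsilon^{-2})$ evaluations give residual at most $\varepsilon$.

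## References

1. Wei, L, Duan, L, Agarwal, RP, Chen, R, Zheng, Y: Modified forward-backward splitting midpoint method with superposition perturbations for the sum of two kinds of infinite accretive mappings and its applications. J. Inequal. Appl. **2017**, 227 (2017)
2. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Forward-backward splitting methods for accretive operators in Banach spaces. Abstr. Appl. Anal. **2012**, 109236 (2012)
4. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
5. Kim, D: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57-87 (2021)
6. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of ICML (2022)
7. Giselsson, P, Moursi, WM: On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165
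8. Bartz, S, Dao, MN, Phan, HM: Conical averagedness and convergence analysis of fixed point algorithms. J. Glob. Optim. **82**, 351-373 (2022)
9. Alacaoglu, A, Kim, D, Wright, SJ: Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071
10. Boas, RP: Entire Functions. Academic Press, New York (1954)
11. Kanas, S, Sugawa, T: On conformal representations of the interior of an ellipse. Ann. Acad. Sci. Fenn. Math. **31**, 329-348 (2006)
12. Willems, JC, Brockett, RW: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Autom. Control **13**, 539-549 (1968)
13. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89-108 (1968)
14. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153-175 (1992)
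15. Azizian, W, Scieur, D, Mitliagkas, I, Lacoste-Julien, S, Gidel, G: Accelerating smooth games by manipulating spectral shapes. In: Proceedings of AISTATS (2020)
16. Huang, X, Ryu, EK, Yin, W: Tight coefficients of averaged operators via scaled relative graph. arXiv:1912.01593
17. Eiermann, M, Niethammer, W, Varga, RS: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. **47**, 505-533 (1985)
18. Lessard, L, Recht, B, Packard, A: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57-95 (2016)
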